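# Sharp Stability Thresholds for Periodic Decentralized Momentum SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

In periodic decentralized momentum SGD (PD-SGDM), workers average their parameters every $p$ steps and keep their momentum buffers private. We ask whether averaging can itself cause divergence at a step size for which every worker converges alone. It can, and we determine when. For $L$-smooth strongly convex losses, momentum $\mu$ and positive semidefinite mixing matrices, the largest step size that is always stable has order $(1-\mu)^2/((1-\mu^p)L)$. Sufficiency needs neither bounded gradients nor bounded heterogeneity, and does not involve the spectral gap. Above a constant multiple of this value, four workers with a common minimizer can diverge exponentially without noise. For quadratic losses the threshold has order $(p^{-2}+1-\mu^p)/L$, and its minimum over $p$ is asymptotic to $(4\pi(1-\mu))^{2/3}/L$ as $\mu\to1$.

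## 1 Introduction

In decentralized training, $K$ workers connected by a graph solve
$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)=\frac1K\sum_{k=1}^K f^{(k)}(\mathbf x),\tag{1}$$
where worker $k$ sees only stochastic gradients of $f^{(k)}$. In the PD-SGDM method of Gao and Huang [1], each worker runs momentum SGD with step size $\eta$ and coefficient $\mu$. Every $p$ steps it averages its parameter, but not its buffer, with its neighbors. Gao and Huang prove a non-convex convergence rate under the condition $\eta L<(1-\mu)^2/2$.

This condition involves neither $p$ nor the graph. It is also much stricter than the condition $\eta L<2(1-\mu)$, which suffices for one worker on a convex loss [2]. Both features could be artifacts, because [1] assumes bounded gradients and so excludes exponential growth in advance. This leads to our question: *can averaging destabilize private momentum, and how large a step size is safe?*

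Averaging moves a parameter while leaving its velocity unchanged, and this can add energy to the local dynamics. The table gives the resulting thresholds for $\eta L$.

| Losses | One worker | PD-SGDM with period $p$ | Worst period, $\mu\to1$ |
|---|---|---|---|
| strongly convex | at least $2(1-\mu)$ | $\Theta\big((1-\mu)^2/(1-\mu^p)\big)$ | $\Theta((1-\mu)^2)$ |
| quadratic | $2(1+\mu)$ | $\Theta(p^{-2}+1-\mu^p)$ | $\sim(4\pi(1-\mu))^{2/3}$ |

Our contributions are the following.

- We determine the threshold for strongly convex losses up to an absolute constant, for all $p\ge2$ and all $\mu$. In particular, the condition of [1] is the right one, up to a constant, among conditions that do not depend on $p$.
- We determine the threshold for heterogeneous quadratics, with the exact asymptotic constant at the worst period.
- We examine two variants. The compressed method of [1] can be unstable on identical quadratics at $\eta L=O((1-\mu)^2)$, even with lossless messages. Averaging a look-ahead point instead of the parameter gives our convex error bound for $\eta L\le1-\mu$ at every period.

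## 2 Related Works

**Local Momentum.** Yu, Jin and Yang [3] average both parameters and buffers, and require $\eta L\le\min\{(1-\mu)^2/(1+\mu),\,(1-\mu)/(6p)\}$. Singh et al. [4] analyze private Nesterov buffers under bounded gradient dissimilarity. Iacob et al. [5, 6] allow private buffers and model synchronization as an event of probability $1/p$. In our normalization they require $\eta L=O((1-\mu)\min\{1-\mu,1/p\})$. They also observe oscillation and instability numerically.

These are sufficient conditions for non-convex problems. For convex problems we replace the minimum by a maximum, and show that the maximum cannot be improved. Without momentum, local fixed-point iterations are known to converge at step sizes independent of the period [7].

**Stability of Momentum.** The single-worker heavy-ball method can cycle on strongly convex functions [8, 9]. Our use of a rotating trajectory follows Goujaud, Taylor and Dieuleveut [9]. Our examples, however, lie inside the single-worker convergence region once $p$ and $1/(1-\mu)$ are large. Sharma et al. [10] give an exact stability criterion for outer momentum with plain SGD as the local method. Dvinskikh et al. [11] exhibit resonance in a heavy-ball recurrence with a periodically modulated coefficient. Neither result concerns private buffers under periodic averaging.

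**Proof Techniques.** Lemma 2 is a Zames–Falb inequality [12, 8] whose lag equals the period, a known device for periodic nonlinearities [13]. The virtual sequence in Lemma 1 adapts those of [2, 3]. Proposition 2 uses the moving-average form of momentum [14], versions of which appear in distributed training [15, 16].

## 3 Preliminaries

### 3.1 Notations

Throughout, $0<\mu<1$ and $p\ge2$. We write
$$\nu=\mu^p,\qquad \varepsilon=1-\mu^p,\qquad n=\sum_{j=0}^{p-1}\mu^j=\frac{\varepsilon}{1-\mu},\qquad \alpha=\frac{\eta}{1-\mu}.$$
Thus $\eta n=\alpha\varepsilon$ and $n\le\min\{p,1/(1-\mu)\}$. The vectors $X_t,M_t\in\mathbb R^{Kd}$ stack the local parameters $\mathbf x_t^{(k)}$ and the buffers. The mean parameter is $\bar{\mathbf x}_t$, and $\Phi(X)=\sum_kf^{(k)}(\mathbf x^{(k)})$.

### 3.2 Decentralized Training

The mixing matrix $W$ acts on stacked vectors as $W\otimes I_d$.

**Assumption 1.** $W$ is symmetric, doubly stochastic and positive semidefinite, with spectral gap $\rho=1-\lambda_2(W)>0$.

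Replacing $W$ by $(I+W)/2$ always ensures semidefiniteness. Let $W_t=W$ if $p\mid t+1$, and $W_t=I$ otherwise. PD-SGDM is the iteration
$$M_t=\mu M_{t-1}+\nabla\Phi(X_t)+\Xi_t,\qquad X_{t+1}=W_t(X_t-\eta M_t),\tag{2}$$
where $\Xi_t$ is the gradient noise. The *standard initialization* is $\mathbf x_0^{(k)}=\mathbf x_0$ and $M_{-1}=0$.

### 3.3 Assumption

**Assumption 2.** Each $f^{(k)}$ is convex and $L$-smooth, and $f$ has a minimizer $\mathbf x^*$.

**Assumption 3.** Given the past, $\Xi_t$ has mean zero and second moment at most $K\sigma^2$.

Workers with different minimizers drift apart during every round. The natural limit of (2) is therefore a periodic trajectory.

**Definition 1.** PD-SGDM is *stable* if the noise-free iteration has a $p$-periodic trajectory that every trajectory approaches, from any $(X_0,M_{-1})$. Let $s_{\rm cvx}(p,\mu)$ be the supremum of all $s$ such that $\eta L\le s$ implies stability for all $K,d$, all $W$ satisfying Assumption 1, and all strongly convex $L$-smooth losses. Define $s_{\rm quad}(p,\mu)$ in the same way for strongly convex quadratics.

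## 4 Methodology

### 4.1 PD-SGDM on Convex Losses

Our analysis follows $X_t-\mu^pX_{t-p}$ rather than $X_t$. Taking this difference commutes with the communication schedule and cuts the memory of the buffer to one period.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If the losses are strongly convex and $\eta L<2(1-\mu)/(3n-2)$, then PD-SGDM is stable.*

*(b) If $\eta L\le\frac{(1-\mu)^2}{2(1-\mu^p)}$, then from the standard initialization*
$$\begin{aligned}&\frac1{TK}\sum_{t=0}^{T-1}\sum_{k=1}^K\mathbb E\big\langle\nabla f^{(k)}(\mathbf x_t^{(k)})-\nabla f^{(k)}(\mathbf x^*),\,\mathbf x_t^{(k)}-\mathbf x^*\big\rangle\\&\qquad\le\frac{4R^2}{\alpha T}+\frac{8\mu\Delta}{(1-\mu)T}+72\alpha\sigma^2+\frac{32L\alpha^2p^2\zeta^2}{\rho^2},\end{aligned}\tag{3}$$
*where $R=\|\mathbf x_0-\mathbf x^*\|$, $\Delta=f(\mathbf x_0)-f(\mathbf x^*)$ and $\zeta^2=\frac1K\sum_k\|\nabla f^{(k)}(\mathbf x^*)\|^2$.*

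Supplement 7.1 contains the proof. For $\ell$-strongly convex losses, each inner product in (3) is at least $\ell\|\mathbf x_t^{(k)}-\mathbf x^*\|^2$. The bound controls the local iterates at large step sizes and does not assert a speedup in $K$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $\eta L\ge C(1-\mu)^2/(1-\mu^p)$, there are $K\le4$ strongly convex $L$-smooth losses in dimension $d\le3$, all minimized at the origin, for which PD-SGDM with $W=\frac1K\mathbf 1\mathbf 1^T$ has a noise-free trajectory with $\|\bar{\mathbf x}_{rp}\|$ growing exponentially in $r$. If $p\ge1/(1-\mu)$, one can take $K=2$, $d=1$ and the standard initialization.*

Supplement 7.2 contains the proof. For short periods, the trajectory starts from a common parameter with nonzero buffers.

**Corollary 1.** *For all $p$ and $\mu$,*
$$\frac23\cdot\frac{(1-\mu)^2}{1-\mu^p}\le s_{\rm cvx}(p,\mu)\le C\,\frac{(1-\mu)^2}{1-\mu^p}.$$

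**Remark 1.** Compared with the single-worker condition, averaging costs a factor of order $\min\{p,1/(1-\mu)\}$. Complete averaging already incurs this cost, and a small spectral gap adds nothing to it.

**Remark 2.** Suppose $W$ is only assumed to have smallest eigenvalue $\lambda_{\min}>-1$. Then Theorem 1(a) holds with $3n-2$ replaced by $2n-1+\frac{1-\lambda_{\min}}{1+\lambda_{\min}}(n-1)$, by the same proof.

### 4.2 PD-SGDM on Quadratic Losses

On quadratics the instability is a resonance between the period and the local oscillation. The local Hessians below need not be equal or commute. Define
$$s_1=\Big(\sqrt{\mu-\mu^{p+1}}+\sqrt{1-\mu^{p+1}}\Big)^2.$$

**Theorem 3.** *(a) For all $p$ and $\mu$,*
$$\max\{s_1,p^{-2}\}\le s_{\rm quad}(p,\mu)\le2\big(\sqrt{s_1}+2\pi/p\big)^2.$$
*The leading factor $2$ can be dropped when $\sqrt{s_1}+2\pi/p<1+\sqrt\mu$.*

*(b) As $\mu\to1$,*
$$\inf_{p\ge2}s_{\rm quad}(p,\mu)=(1+o(1))\big(4\pi(1-\mu)\big)^{2/3}.$$

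Supplement 7.3 contains the proof. Since $\varepsilon\le s_1\le6\varepsilon$, part (a) gives the order of the threshold.

**Corollary 2.** *With absolute constants, $s_{\rm quad}(p,\mu)=\Theta(p^{-2}+1-\mu^p)$.*

**Remark 3.** This threshold is not monotone in $p$. The proof locates the worst period at $p\sim(\pi^2/(4(1-\mu)))^{1/3}$, so communicating more often can turn a stable run into an unstable one. Two workers with identical losses give the upper bounds.

### 4.3 Variants of the Communication Step

The compressed method CPD-SGDM of [1] mixes copies $\hat X$ that were last refreshed in the previous round. With the identity compressor and consensus step size $\gamma$, every communication after the first reads
$$X_{(r+1)p}=X_{(r+1)p-1}-\eta M_{(r+1)p-1}-\gamma(I-W)X_{rp}.\tag{4}$$

**Proposition 1.** *Let every loss be $hx^2/2$, with*
$$\eta h=1+\mu-2\sqrt\mu\cos(\pi/p)\le(1-\mu)^2+\pi^2/p^2.$$
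*Under (4), each round multiplies the component of $X_{rp}$ along an eigenvector of $W$ with eigenvalue $\lambda$ by $-(\mu^{p/2}+\gamma(1-\lambda))$. This factor has modulus greater than one when $p(1-\mu)<2\gamma(1-\lambda)$.*

For fixed $\gamma$ and $\lambda<1$, the choice $p=\lfloor\gamma(1-\lambda)/(1-\mu)\rfloor$ gives instability at $\eta h=O((1-\mu)^2)$ as $\mu\to1$.

A different change removes the period from the convex step-size condition. Starting from $U_0=X_0$, let
$$U_{t+1}=W_t\big(U_t-\alpha(\nabla\Phi(X_t)+\Xi_t)\big),\qquad X_{t+1}=\mu X_t+(1-\mu)U_{t+1}.\tag{5}$$
Between communications this is momentum SGD with the same $\eta$ and $\mu$. Its memory and communication costs equal those of (2).

**Proposition 2.** *Under Assumptions 1–3, iteration (5) started from a common parameter satisfies (3) for every $p$ whenever $\eta L\le1-\mu$.*

Supplement 7.4 proves both propositions.

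## 5 Examples

The constant in Theorem 2 is large, but all three instabilities occur at ordinary parameter values. The following cases can be checked by hand.

- **Quadratics.** Take $\mu=0.9$, $p=3$, and two identical workers with $\eta L=1.21$ and complete averaging. Each round multiplies the difference of their buffers by $-1.00251$. With Theorem 3 this gives $1.16\le s_{\rm quad}(3,0.9)\le1.21$. One worker is stable up to $3.8$.
- **Squared hinges.** Take $\mu=0.9$, $p=64$, $\eta L=0.19<2(1-\mu)$, and the losses $\frac L2(x)_+^2$ and $\frac L2(-x)_+^2$. From $x_0=1$, the first worker crosses zero in four steps and coasts to about $-3.55$. The second stays at $1$. They then exchange roles, and each round multiplies the average by about $-1.27$.
- **Stale copies.** Take $\mu=0.9$, $p=8$ and $\gamma=0.4$, values used in [1], on an eight-worker ring with weights $\frac14,\frac12,\frac14$. Proposition 1 gives the multiplier $-1.0561$ at $\eta h\approx0.147$. By Theorem 3, PD-SGDM is stable on all quadratics up to $\eta L=2.24$.

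## 6 Conclusions

Periodic averaging can destabilize private momentum. We found the order of the stability threshold at every period, for strongly convex and for quadratic losses, and the sharp worst-period constant for quadratics. The sharp constant for strongly convex losses and the corresponding non-convex question remain open.

## 7 Supplement

### 7.1 Proof of Theorem 1

We have $W_{t-p}=W_t$, and $M_t-\nu M_{t-p}$ contains only the last $p$ gradients. Hence $Y_t=X_t-\nu X_{t-p}$ obeys the linear recursion
$$Y_{t+1}=W_t\Big(Y_t-\eta\sum_{j=0}^{p-1}\mu^jG_{t-j}\Big),\tag{6}$$
whose input $G_t$ is the gradient used at step $t$. Unlabelled sums in this subsection run over $0\le t<T$.

**Lemma 1.** *Let $(Y_t)_{t\ge0}$ and $(G_t)_{t>-p}$ be any sequences satisfying (6). Put*
$$n_i=\sum_{j=i}^{p-1}\mu^j,\quad B_t=\sum_{i=1}^{p-1}n_iG_{t-i},\quad Z_t=Y_t-\eta B_t,\quad S=\sum_{-p<t<T}\|G_t\|^2,$$
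*and let $\chi_t$ be the indicator of $p\mid t+1$. Then*
$$\|Z_{t+1}\|^2\le\|Z_t-\eta nG_t\|^2+\eta^2\chi_t\|B_{t+1}\|^2,\tag{7}$$
$$\sum\langle G_t,B_t\rangle\le n(n-1)S,\qquad\sum\chi_t\|B_{t+1}\|^2\le n^2(n-1)S,\tag{8}$$
$$\frac1\varepsilon\sum\langle G_t,Y_t\rangle\le\frac{\|Z_0\|^2}{2\alpha\varepsilon^2}+\frac{\alpha(3n-2)}2S.\tag{9}$$

*Proof.* Since $B_{t+1}-B_t=nG_t-\sum_{j<p}\mu^jG_{t-j}$, we have
$$Z_{t+1}=W_t(Z_t-\eta nG_t)-\eta(I-W_t)B_{t+1}.$$
For $-1<\lambda\le1$, Cauchy–Schwarz gives $(\lambda a-(1-\lambda)b)^2\le a^2+\frac{1-\lambda}{1+\lambda}b^2$. Applying this in an eigenbasis of $W$, where $\lambda\ge0$, proves (7).

From $n_i\le\mu^in$ we get $\sum_{i\ge1}n_i\le n(n-1)$ and $\sum_{i\ge1}n_i^2\le n^2(n-1)$. Both parts of (8) now follow from Cauchy–Schwarz. For the second part, note that the vectors $B_{t+1}$ with $\chi_t=1$ involve disjoint sets of inputs.

Expanding (7) gives
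$$2\eta n\langle G_t,Y_t\rangle\le\|Z_t\|^2-\|Z_{t+1}\|^2+\eta^2\big(n^2\|G_t\|^2+2n\langle G_t,B_t\rangle+\chi_t\|B_{t+1}\|^2\big).$$
Sum over $t$, use (8), and divide by $2\alpha\varepsilon^2$ to obtain (9). ∎

**Lemma 2.** *Let $(X_t)_{t\ge-p}$ be any sequence and let $X_t^\circ$ be $p$-periodic. Put $E_t=X_t-X_t^\circ$ and*
$$D_t=\Phi(X_t)-\Phi(X_t^\circ)-\langle\nabla\Phi(X_t^\circ),E_t\rangle.$$
*For $t\ge0$, put $G_t=\nabla\Phi(X_t)-\nabla\Phi(X_t^\circ)$. Then $\|G_t\|^2\le L\langle G_t,E_t\rangle$ and*
$$\sum\langle G_t,E_t\rangle\le\frac1\varepsilon\sum\langle G_t,E_t-\nu E_{t-p}\rangle+\frac\nu\varepsilon\sum_{t=-p}^{-1}D_t.\tag{10}$$

*Proof.* The first claim is cocoercivity. Convexity and $X_{t-p}^\circ=X_t^\circ$ give $D_t\ge0$ and $\langle G_t,E_t-E_{t-p}\rangle\ge D_t-D_{t-p}$. Write $E_t-\nu E_{t-p}=\varepsilon E_t+\nu(E_t-E_{t-p})$ and telescope. ∎

**Lemma 3.** *Under the hypotheses of Theorem 1(a), a noise-free $p$-periodic trajectory exists.*

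*Proof.* Put $\Lambda=2/(\alpha(3n-2))$, so that $\Lambda>L$. Let $\mathcal P$ be the space of $p$-periodic sequences, with the inner product taken over one period. For $G\in\mathcal P$, the sequence $M_t=\varepsilon^{-1}\sum_{j<p}\mu^jG_{t-j}$ solves $M_t=\mu M_{t-1}+G_t$. Let $\mathcal L$ be the subspace of pairs $(X,G)\in\mathcal P^2$ with $X_{t+1}=W_t(X_t-\eta M_t)$. Counting equations shows that $\dim\mathcal L\ge\dim\mathcal P$.

Apply (9) with $Y_t=\varepsilon X_t$, divide by $T$, and let $T\to\infty$. On $\mathcal L$ this gives $\langle G,X\rangle\le\|G\|^2/\Lambda$, or equivalently
$$\|X\|\le\|X-2G/\Lambda\|.$$
So $(X,G)\mapsto X-2G/\Lambda$ is injective, and hence a bijection from $\mathcal L$ to $\mathcal P$. The resulting linear map $\Psi:X-2G/\Lambda\mapsto X$ is nonexpansive.

The map $X\mapsto X-2\nabla\Phi(X)/\Lambda$, applied termwise, is a strict contraction by strong convexity and $\Lambda>L$. Its composition with $\Psi$ has a fixed point $X^\circ$, and then $(X^\circ,\nabla\Phi(X^\circ))\in\mathcal L$. ∎

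*Proof of Theorem 1(a).* Take $X^\circ$ from Lemma 3 and any noise-free trajectory $X$. Move the time origin forward by $p$. In the notation of Lemma 2, $E_t-\nu E_{t-p}$ satisfies (6) with input $\nabla\Phi(X_t)-\nabla\Phi(X_t^\circ)$. Combining (9), (10) and cocoercivity bounds $(1-L/\Lambda)\sum\langle G_t,E_t\rangle$ independently of $T$. Strong convexity gives $E_t\to0$. Hence $G_t\to0$, and the difference of the buffers also tends to zero. ∎

*Proof of Theorem 1(b).* Apply Lemma 2 with $X_t^\circ=X^*$, the stack of $K$ copies of $\mathbf x^*$. For $t<0$, set $X_t=X_0$ and $M_t=G_t=\Xi_t=0$. By linearity,
$$E_t-\nu E_{t-p}=Y_t+\Pi_t.$$
Here $Y$ solves (6) with input $G_t+\Xi_t$ and $Y_0=\varepsilon E_0$. The sequence $\Pi$ solves it with input $\nabla\Phi(X^*)\mathbf 1_{t\ge0}$ and $\Pi_0=0$.

The blocks of $\nabla\Phi(X^*)$ sum to zero, so each communication contracts their contributions by $1-\rho$. Hence $\|\Pi_t\|\le\eta n\sqrt K\zeta p/\rho$, and
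$$\frac1\varepsilon\langle G_t,\Pi_t\rangle\le\frac{\|G_t\|^2}{16L}+\frac{4L\alpha^2p^2K\zeta^2}{\rho^2}.\tag{11}$$

Form $B_t$ and $S$ from $G$, and $B_t'$ from $\Xi$, as in Lemma 1. Assumption 3 gives $\mathbb E\|B_t'\|^2\le n^3K\sigma^2$. Apply (7) with input $G+\Xi$, take expectations, and sum:
$$\begin{aligned}\frac1\varepsilon\mathbb E\sum\langle G_t,Y_t\rangle\le\frac{KR^2}{2\alpha}+\frac{\alpha}{2n^2}\mathbb E\sum\Big(&n^2\|G_t\|^2+n^2K\sigma^2+2n\langle G_t,B_t+B_t'\rangle\\&+\chi_t\|B_{t+1}+B_{t+1}'\|^2\Big).\end{aligned}$$
Now use (8), the bound $\sum\chi_t\le T/n$, and
$$2n\langle G,B'\rangle\le\tfrac{n^3}8\|G\|^2+\tfrac8n\|B'\|^2,\qquad\|B+B'\|^2\le\tfrac98\|B\|^2+9\|B'\|^2.$$
The expected sum on the right is at most $\frac{13}4n^3\mathbb ES+18n^2K\sigma^2T$. Since $\alpha nL\le\frac12$,
$$\frac1\varepsilon\mathbb E\sum\langle G_t,Y_t\rangle\le\frac{KR^2}{2\alpha}+\frac{13}{16L}\mathbb ES+9\alpha K\sigma^2T.\tag{12}$$

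The last term of (10) equals $\nu pK\Delta/\varepsilon$. It is at most $\mu K\Delta/(1-\mu)$, because $n\ge p\mu^{p-1}$. Insert (11) and (12) into (10) and use $S\le L\sum\langle G_t,E_t\rangle$. This leaves $\frac18\mathbb E\sum\langle G_t,E_t\rangle$ on the left, and (3) follows. ∎

### 7.2 Proof of Theorem 2

By rescaling the losses we may take $\eta=1$. With the velocity defined as minus the buffer, a local step is
$$v_{j+1}=\mu v_j-\nabla f^{(k)}(x_j),\qquad x_{j+1}=x_j+v_{j+1}.$$
The first construction has the right order for long periods. In it, each worker overshoots and drags the other uphill.

**Lemma 4.** *For all $p,\mu$, two strongly convex losses on $\mathbb R$, minimized at $0$ and with $L\le4\cdot10^5/n^2$, produce exponential divergence from every standard initialization with $x_0\ne0$.*

*Proof.* If $n<200$, give both workers $\frac52x^2$. The local iteration has an eigenvalue below $-1$. The state $(x_0,0)$ is not an eigenvector, so the iterates diverge exponentially.

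Now let $n\ge200$, $J=\lfloor n/200\rfloor$ and $s=2/J^2$. Begin with $f^{(1)}=\frac s2(x)_+^2$ and $f^{(2)}=\frac s2(-x)_+^2$. Consider states just after averaging that lie in the cone
$$\mathcal C=\{(x,v^{(1)},v^{(2)}):\ v^{(1)}\le0\le v^{(2)},\ \ n\max_k|v^{(k)}|\le8|x|\}.$$
By symmetry assume $x>0$. Worker 2 has zero gradient throughout the round. It moves right by at most $8x$ and ends with velocity $\nu v^{(2)}$.

The speed $u_j=-v_j^{(1)}\ge0$ of worker 1 satisfies $u_{j+1}=\mu u_j+s(x_j)_+$. Some $1\le i\le J$ has $u_i\ge x/(2J)$. Otherwise $x_j\ge x/2$ for $j\le J$, and $J(1-\mu)\le1$ gives the contradiction
$$u_J\ge\frac{sx}2\sum_{l<J}\mu^l\ge\frac{sxJ}4=\frac x{2J}.$$
The first $\lceil p/4\rceil$ terms of the sum defining $n$ add up to at least $n/4$. By step $\lceil p/2\rceil$, worker 1 has therefore moved left by at least $nx/(8J)\ge25x$. From then on its gradient vanishes and its speed decreases. Its total displacement $D$ thus satisfies $D\ge25x$ and $D\ge pu_p/2\ge nu_p/2$.

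The new average $x'$ obeys
$$-x'\ge D/2-5x\ge0.3D>7x.$$
In particular $nu_p<8|x'|$ and $n\nu v^{(2)}<8|x'|$, so the new state lies in $\mathcal C$. After two rounds both velocities are nonzero, and the state lies in the interior of $\mathcal C$.

Finally, add $\ell x^2/2$ to both losses. The round map is positively homogeneous and jointly continuous in the state and $\ell$. The slice $\mathcal C\cap\{|x|=1\}$ is compact. So for small $\ell>0$, two rounds still map $\mathcal C$ into itself, and each of them multiplies $|x|$ by at least $6$. ∎

The second construction handles short periods. One worker meets curvature early in the round, while another meets less curvature spread evenly over the round. This amplifies a rotation. A third coordinate acts as a clock, so that fixed convex losses produce the required timing.

**Lemma 5.** *There are absolute constants $\varepsilon_0\in(0,\frac12)$ and $C_0$ such that the following holds when $\varepsilon\le\varepsilon_0$. Four strongly convex losses on $\mathbb R^3$, minimized at $0$ and with $L\le C_0\varepsilon/p^2$, admit an exponentially divergent trajectory.*

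*Proof.* Define $\omega$ by $\varepsilon=\vartheta\omega^2$, where $\vartheta\in(0,1]$ is an absolute constant fixed in Step 2. Put $s=\omega^2/p^2$. All implied constants are absolute and independent of $\vartheta$. Choosing $\varepsilon_0$ last makes $\omega$ as small as needed.

*Step 1: prescribed curvature.* For a schedule $h=(h_0,\dots,h_{p-1})\in[0,1]^p$, consider
$$v_{j+1}=\mu v_j-sh_ju_j,\qquad u_{j+1}=u_j+v_{j+1}.$$
With $N_j=\sum_{l<j}\mu^l$, the solution satisfies
$$u_j=u_0+\mu N_jv_0-s\sum_{i<j}N_{j-i}h_iu_i,\qquad v_j=\mu^jv_0-s\sum_{i<j}\mu^{j-1-i}h_iu_i.\tag{13}$$
For $j\le p$ we have $\mu^j=1+O(\omega^2)$, and therefore
$$u_j=u_0+jv_0+O(\omega^2)(|u_0|+p|v_0|).\tag{14}$$
Let $\begin{pmatrix}a&b\\c&e\end{pmatrix}$ map $(u_0,v_0)$ to $(u_p,v_p)$. Its determinant is $\nu$. Put $I(h)=p^{-1}\sum_jh_j$ and $I'(h)=p^{-2}\sum_jjh_j$. Substituting (14) in (13) gives
$$\tau:=1+\nu-a-e=\omega^2I(h)+O(\omega^4),\quad e=\nu-\omega^2I'(h)+O(\omega^4),\quad c=O(\omega^2/p).\tag{15}$$

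Let $h_j^*=(1-16j/p)_+$. Then $I(h^*)\ge1/32$ and $I'(h^*)\le I(h^*)/16$. Give worker 1 any schedule in
$$\mathcal H=\{h\in[0,1]^p:\|h-h^*\|_\infty\le2^{-10}\}.$$
Give worker 2 the constant schedule $\beta=I(h^*)/2$, for which $I'=\beta(p-1)/(2p)\ge I(h^*)/8$. With subscripts denoting workers,
$$I_1-I_2\ge2^{-10},\qquad I_2'-I_1'\ge2^{-10}.\tag{16}$$

*Step 2: a growing rotation.* Let $z$ be nonreal, and start these two workers at $u_0=1$ with complex velocities $c_k/(z-e_k)$. One round, including averaging, multiplies this state by $z$ exactly when
$$z=\frac12\sum_{k=1}^2\Big(a_k+\frac{b_kc_k}{z-e_k}\Big).$$
With bars denoting averages over the two workers, this condition is
$$P(z):=\big[(z-1)(z-\nu)+\bar\tau z\big](z-\bar e)+qz=0,\qquad q=\tfrac14(\tau_1-\tau_2)(e_1-e_2).$$
By (15) and (16), $\bar\tau/\omega^2$ and $q/\omega^4$ lie between positive absolute constants.

The polynomial $\omega^{-3}P(1+\omega\xi)$ differs from $\xi^3+(\bar\tau/\omega^2)\xi$ by $O(\omega)$ in each coefficient. Hence $P$ has a simple root $z=1+i\sqrt{\bar\tau}+O(\omega^2)$, its conjugate, and a real root $z_0=1+O(\omega^2)$. The equation $P(z_0)=0$ gives
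$$\frac{\bar e-z_0}{z_0}=\frac q{\bar\tau+O(\omega^4)}\ge c_*\omega^2$$
for an absolute $c_*>0$. The product of the three roots is $\nu\bar e$, so
$$|z|^2=\nu\bar e/z_0\ge(1-\vartheta\omega^2)(1+c_*\omega^2).$$
Taking $\vartheta=\min\{1,c_*/2\}$ yields $1<|z|\le1+O(\omega^2)$. The initial velocities are $O(\omega/p)$, because $|z-e_k|\ge\operatorname{Im}z$. By (14), the positions of worker 1 satisfy $|u_j|=1+O(\omega)$.

*Step 3: the clock.* Using the schedule and positions of worker 1, define real sequences by
$$w_{j+1}=\mu w_j+sh_j|u_j|,\qquad y_{j+1}=y_j+w_{j+1},\qquad y_0=0,\qquad w_p=|z|w_0.$$
The last condition gives
$$w_0=\frac{s\sum_{j<p}\mu^{p-1-j}h_j|u_j|}{|z|-\nu}=\Omega(1/p).$$
The sequence $\mu^{-j}w_j$ is nondecreasing, from $w_0$ to $|z|w_0/\nu$. Hence $y_j=jw_0(1+O(\omega^2))$. Define $\kappa>0$ and $\hat h$ by
$$\kappa^2=\frac{16}{pw_0}=O(1),\qquad\hat h_j=\Big(1-\frac{\kappa^2y_j}{|u_j|}\Big)_+=h_j^*+O(\omega).$$
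For small $\omega$ we have $\|\hat h-h^*\|_\infty\le2^{-11}$.

To obtain strong convexity, repeat the construction with $\ell\ge0$ added to both workers' curvatures and $-\ell y_j$ added to the update of $w_j$. For fixed $p,\mu$, all quantities are continuous in $(h,\ell)$ near the compact set $\mathcal H\times\{0\}$. So for some small $\ell\in(0,s]$, and all $h\in\mathcal H$, we still have $|z|>1$, $u_j\ne0$, $y_j\ge0$, $\kappa=O(1)$ and $\hat h\in\mathcal H$. Brouwer's theorem then provides a schedule with $\hat h=h$. Fix it.

*Step 4: the losses.* Identify $\mathbb R^3$ with pairs $x=(u,y)\in\mathbb C\times\mathbb R$. Define
$$f^{(1)}(x)=\frac{s(1+\kappa^2)}2\operatorname{dist}^2\big(x,\{|u|\le\kappa y\}\big)+\frac\ell2\|x\|^2,\qquad f^{(2)}(x)=\frac{s\beta}2|u|^2+\frac\ell2\|x\|^2,$$
together with $f^{(3)}(u,y)=f^{(1)}(u,-y)$ and $f^{(4)}=f^{(2)}$. These losses are strongly convex, minimized at $0$, and $O(s)$-smooth.

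Near a point with $u\ne0$ and $y\ge0$, the distance term equals $\frac s2(|u|-\kappa y)_+^2$. Since $\hat h=h$, its gradient at $(u_j,\kappa y_j)$ is $(sh_ju_j,-\kappa sh_j|u_j|)$. Thus $(u_j,\kappa y_j)$, with velocity $(v_j,\kappa w_j)$, is a local trajectory of worker 1. Worker 3 follows its mirror image. Workers 2 and 4 follow the second trajectory of Step 2, with $y=0$.

Averaging resets $y$ to zero. After one round, every $u$-component of the state has been multiplied by $z$, and every $y$-component by $|z|$. The losses are homogeneous of degree two and invariant under rotations of $u$, so this repeats in every round. Hence $\bar{\mathbf x}_{rp}=(z^r,0)$. ∎

*Proof of Theorem 2.* We have $(1-\mu)^2/\varepsilon=\varepsilon/n^2$. If $\varepsilon\le\varepsilon_0$, use Lemma 5 and $p\ge n$. Otherwise use Lemma 4 and $1/n^2\le\varepsilon/(\varepsilon_0n^2)$. When $p\ge1/(1-\mu)$ we have $\varepsilon>1/2$, so Lemma 4 applies. ∎

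### 7.3 Proof of Theorem 3

The round map is affine, so stability means that its linear part has spectral radius below one. Choose orthonormal coordinates that diagonalize $\eta\nabla^2\Phi$, with eigenvalues $s_i\in(0,\eta L]$. In these coordinates $W$ need not be diagonal, but it is symmetric and $0\preceq W\preceq I$. On a coordinate with eigenvalue $s$, a local step acts on position and velocity by
$$A=\begin{pmatrix}1-s&\mu\\-s&\mu\end{pmatrix},\qquad A^j=\begin{pmatrix}a_j&b_j\\c_j&e_j\end{pmatrix}.$$
The spectral radius of $A$ is below one exactly when $0<s<2(1+\mu)$. Put
$$k(s)=\frac{(s-1+\mu)^2}{4\mu s}.$$
This function is increasing for $s\ge1-\mu$, and $k(s_1)=\varepsilon$.

**Lemma 6.** $s_{\rm quad}\ge s_1$.

*Proof.* Fix $0<s<s_1$ and write $(y,v')=A^p(x,v)$. We first find a positive definite form $V$ with
$$V(\lambda y,v')<V(x,v)\qquad\text{for all }(x,v)\ne0,\ \lambda\in[0,1].\tag{17}$$

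If $s\le1-\mu$, take $V=sx^2+\mu v^2$. In the coordinates $(\sqrt sx,\sqrt\mu v)$, negating the second row of $A$ gives a symmetric matrix with trace $1-\mu-s$ and determinant $-\mu$. Its eigenvalues lie in $(-1,1)$, so every local step strictly decreases $V$. Shrinking the position cannot increase $V$, which proves (17).

If $s>1-\mu$, take $V=sx^2+(1-\mu-s)xv+\mu v^2$. Direct calculation gives $V\circ A=\mu V$ and $\min_xV(x,v)=(1-k(s))V(0,v)$. Since $k(s)<\varepsilon$, the form is positive definite. Convexity in $\lambda$ gives
$$V(\lambda y,v')\le\frac{V(y,v')}{1-k(s)}=\frac{\nu}{1-k(s)}V(x,v),$$
which again proves (17).

We use the strict S-lemma [17]: if a quadratic form $q_1$ takes a positive value, and a quadratic form $q_0$ is negative at all nonzero points where $q_1\ge0$, then $q_0+\tau q_1$ is negative definite for some $\tau>0$. By (17), it applies in the variables $(x,v,\tilde x)$ to
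$$q_0=V(\tilde x,v')-V(x,v),\qquad q_1=\tilde x(y-\tilde x).$$
Let $V_i,\tau_i$ be the form and multiplier for coordinate $i$. Communication sets $\tilde x=Wy$, so
$$\sum_i\tilde x_i(y_i-\tilde x_i)=y^TW(I-W)y\ge0.$$
Hence the positive definite form $\sum_iV_i/\tau_i$ strictly decreases in each round. ∎

**Lemma 7.** *Let $0<\bar s<2(1+\mu)$. Suppose that $a_p(s)$ and $e_p(s)$ are nonincreasing on $[0,\bar s]$ and that $e_p(\bar s)>-1$. Then $s_{\rm quad}\ge\bar s$.*

*Proof.* The round map is stable when $W=I$. By continuity along the segment from $I$ to $W$, it suffices to exclude eigenvalues with $|z|=1$ for every $0\preceq W\preceq I$.

In this proof, $a_i,b_i,c_i,e_i$ denote the entries of $A^p$ at $s_i$. We have $-1<e_i\le\nu$. Suppose $(x,v)$ is an eigenvector for $z$, and let $y$ be the position before communication, so that $zx=Wy$. Writing $x_i=(z-e_i)\xi_i$, we obtain $v_i=c_i\xi_i$ and $y_i=(a_iz-\nu)\xi_i$, with $\xi\ne0$. Therefore
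$$\sum_i(\bar z-e_i)(z+\nu\bar z-a_i-e_i)|\xi_i|^2=(zx)^*(zx-y)=y^*W(W-I)y\le0.\tag{18}$$

If $z=\pm1$, the coefficient of $|\xi_i|^2$ is $(1\mp e_i)\det(I\mp A^p)>0$. This contradicts (18).

Otherwise put $g_i=2\nu\operatorname{Re}z-a_i-\nu e_i$. The coefficient equals $\varepsilon|z-e_i|^2+g_i(\bar z-e_i)$. The imaginary part of (18) gives $\sum_ig_i|\xi_i|^2=0$. Both $g_i$ and $-e_i$ are nondecreasing in $s_i$, so Chebyshev's sum inequality gives $-\sum_ig_ie_i|\xi_i|^2\ge0$. The left side of (18) is then positive, again a contradiction. ∎

**Lemma 8.** *For $\theta\in(0,\pi)$, put*
$$s(\theta)=1+\mu-2\sqrt\mu\cos\theta,\qquad\psi(\theta)=\arctan\frac{\sqrt\mu-\cos\theta}{\sin\theta}.$$
*If $p\theta-\psi(\theta)\in\pi\mathbb Z$ and $s(\theta)>s_1$, then $s_{\rm quad}\le s(\theta)$.*

*Proof.* The recurrence $e_{j+1}=2\sqrt\mu\cos\theta\,e_j-\mu e_{j-1}$, with $e_0=1$ and $e_1=\mu$, gives
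$$e_p=\mu^{p/2}\,\frac{\cos(p\theta-\psi)}{\cos\psi}.$$
Also $\sin^2\psi=k(s)$. Under the hypotheses, $e_p^2=\nu/(1-k(s))>1$. Take two identical workers with complete averaging, a common position and different velocities. Each round multiplies their velocity difference by $e_p$. ∎

*Proof of Theorem 3(a).* Lemma 6 gives the lower bound $s_1$. If $\nu<1/2$, then $s_1\ge\varepsilon>p^{-2}$.

Suppose $\nu\ge1/2$ and $s\le p^{-2}$. Use (13) with $h\equiv1$, together with $b_j=e_1+\dots+e_j$. Induction gives, for $j\le p$,
$$0\le1-\tfrac s2j(j+1)\le a_j\le1,\qquad0\le\mu^j-\tfrac s2j^2\le e_j\le1,\qquad0\le b_j\le j.$$
The product rule gives
$$\partial_sA^p=-\frac1\mu\sum_{j=0}^{p-1}\begin{pmatrix}b_{p-j}\\e_{p-j}\end{pmatrix}\begin{pmatrix}a_j&b_j\end{pmatrix},$$
which is entrywise nonpositive. Lemma 7 yields $s_{\rm quad}\ge p^{-2}$.

For the upper bound, $\sqrt{s(\theta)}=|1-\sqrt\mu\exp(i\theta)|$ is increasing and $1$-Lipschitz in $\theta$. If $\sqrt{s_1}+2\pi/p<1+\sqrt\mu$, then $s_1=s(\theta_1)$ for some $\theta_1>0$ with $\theta_1+2\pi/p<\pi$. Since $|\psi|<\pi/2$, some $\theta\in(\theta_1,\theta_1+2\pi/p]$ satisfies the hypotheses of Lemma 8. This gives $s_{\rm quad}\le(\sqrt{s_1}+2\pi/p)^2$. In the remaining case,
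$$s_{\rm quad}\le2(1+\mu)\le2(\sqrt{s_1}+2\pi/p)^2.\qquad∎$$

*Proof of Theorem 3(b).* Put $\delta=1-\mu$. For the lower bound, take any sequence of pairs $(p,\mu)$ with $\delta\to0$. Pass to a subsequence on which $p\delta^{1/3}\to\beta\in[0,\infty]$. If $\beta$ is $0$ or $\infty$, part (a) gives $s_{\rm quad}/\delta^{2/3}\to\infty$.

Otherwise $p\to\infty$, $p\delta\to0$ and $s_1\sim4\beta\delta^{2/3}$. Set $s=w/p^2$. In the coordinates $(x,pv)$,
$$A=I+\frac1p\begin{pmatrix}0&1\\-w&0\end{pmatrix}+o(1/p),$$
uniformly for $w$ in compact subsets of $\mathbb C$. So $a_p$ and $e_p$ converge locally uniformly to $\cos\sqrt w$. By Cauchy's formula, their derivatives in $w$ converge as well.

The limit has a negative derivative and exceeds $-1$ on $[0,\pi^2)$. For each $w<\pi^2$, Lemma 7 therefore eventually applies with $\bar s=w/p^2$. Together with Lemma 6, this gives
$$\liminf\frac{s_{\rm quad}}{\delta^{2/3}}\ge\max\Big\{4\beta,\frac{\pi^2}{\beta^2}\Big\}\ge(4\pi)^{2/3}.$$
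The last inequality is an equality only at $\beta_*=(\pi^2/4)^{1/3}$.

For the upper bound, fix $0<\beta<\beta_*$ and let $p=\lfloor\beta\delta^{-1/3}\rfloor$. The equation $p\theta-\psi(\theta)=\pi$ has a solution in $[\pi/(2p),3\pi/(2p)]$. On this interval $\psi\to0$ uniformly. Hence
$$s(\theta)\sim\pi^2\beta^{-2}\delta^{2/3},$$
which eventually exceeds $s_1\sim4\beta\delta^{2/3}$. Apply Lemma 8 and let $\beta\uparrow\beta_*$. ∎

### 7.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* At $s=\eta h$, the eigenvalues of $A$ are $\sqrt\mu\exp(\pm i\pi/p)$, so $A^p=-\mu^{p/2}I$. Substituting this in (4) gives the multiplier. Bernoulli's inequality $\mu^{p/2}\ge1-p(1-\mu)/2$ gives the last claim. ∎

*Proof of Proposition 2.* Define $E_t,G_t,D_t,S$ as in the proof of Theorem 1(b), with $X_{-1}=X_0$. Then
$$U_t-X^*=E_t+\frac\mu{1-\mu}(E_t-E_{t-1}).$$
Since $\langle G_t,E_t-E_{t-1}\rangle\ge D_t-D_{t-1}$, telescoping gives
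$$\sum_{t<T}\langle G_t,E_t\rangle\le\sum_{t<T}\langle G_t,U_t-X^*\rangle+\frac{\mu K\Delta}{1-\mu}.$$
Write $U_t-X^*=Y_t+\Pi_t$, where $Y_0=E_0$ and $Y_{t+1}=W_t(Y_t-\alpha(G_t+\Xi_t))$. As before, $\|\Pi_t\|\le\alpha\sqrt K\zeta p/\rho$. Because $\|W_t\|\le1$,
$$\mathbb E\sum_{t<T}\langle G_t,Y_t\rangle\le\frac{KR^2}{2\alpha}+\frac\alpha2\mathbb ES+\frac\alpha2K\sigma^2T.$$
For $\alpha L\le1$, inequalities (11) and (12) therefore hold without the factor $1/\varepsilon$ on their left sides. Absorbing $S$ by cocoercivity gives (3). ∎
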